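\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\sf E}}
\newcommand{\D}{{\sf D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\begin{document}

\title{Entangled Estimation of a Shift Parameter\\ and the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A recurring question of quantum estimation theory \cite{hel,hol80} is whether $n$ independent copies of a state have to be measured jointly. With several parameters, joint measurements can improve the leading term of the risk \cite{gm}. With a single parameter they are commonly regarded as unnecessary. The relevant results are of three kinds:

1) Regular models. A two-stage procedure going back to Nagaoka attains the quantum Cram\'er--Rao bound by measuring one copy at a time \cite{hm,gm,bg}. For finite-dimensional pure states, local operations and classical communication (LOCC) attain the quantum Fisher information under any division into subsystems \cite{zzj}. Adaptive measurements are also exactly optimal for discriminating two pure states \cite{acin}.

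2) Covariant estimation of a shift. Holevo \cite{hol83,hol03} found the optimal covariant estimate for $n$ copies of a pure state. He showed that it outperforms the repetition of a fixed natural measurement. In his irregular example, a rectangular wave function, the variance is smaller by a factor of four. The comparison does not cover adaptive strategies, and \cite{hol03} ends by recording the remark of Hayashi and Matsumoto that adaptation removes the advantage for locally unbiased estimates.

3) Other irregular models. Cram\'er--Rao type bounds without differentiability were obtained in \cite{tm}; for the classical theory see \cite{ih}. In the quantum change point problem, where the systems are not identical copies, the collective optimum exceeds that of greedy strategies, and for general local strategies a gap was found numerically \cite{sen}.

Here we determine when the advantage found by Holevo survives adaptation. Let the distribution of the generator of shifts be attracted to a stable law of index $\alpha\in(0,2]$. Under a mild moment condition we prove that {\it adaptive measurements attain the collective minimax risk to first order if and only if $\alpha=2$}, that is, if and only if the generator obeys the central limit theorem with a Gaussian limit. For $1\le\alpha<2$, which includes the rectangular state, we prove more. {\it Two laboratories sharing the copies cannot attain the optimum, even with arbitrary entangling operations inside each laboratory and unlimited classical communication between them.} We know of no earlier proof that a one-parameter model with independent identical copies can require entanglement across the copies at first order.

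Sec.~2 defines the classes of estimates. In Sec.~3 we show that all asymptotically optimal measurements have, after averaging over shifts, the same limit. Sec.~4 contains the attainability results. The two impossibility theorems, which are the main results, are proved in Secs.~5 and 6. Sec.~7 returns to the rectangular state.

Our proofs use compactness and give no numerical value for the gap. They also leave open unlimited communication for $\alpha<1$, and the larger class of all separable measurements. Only pure states are considered.

\section{Unentangled Estimates}

Let $A$ be a selfadjoint operator with absolutely continuous spectrum in a separable Hilbert space $\cal H$. Let $\psi$ be a unit vector, and let $p(\lambda)$ be the probability density of $A$ in this vector. We observe $n$ copies of
\[
S_\theta=e^{-i\theta A}|\psi\ra\la\psi|e^{i\theta A},\qquad\theta\in\R .
\]
An {\it estimate} is a probability operator valued measure $M$ on $\R$ acting in ${\cal H}^{\otimes n}$. Its {\it risk} is
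\[
\sup_\theta\int(x-\theta)^2\,{\rm Tr}\,S_\theta^{\otimes n}M(dx).
\]
Let $R_n$ be the infimum of the risk over all estimates. Recall from \cite{hol83,hol03} that the error of the optimal covariant estimate has the density
\begin{equation}
\frac1{2\pi}\Big|\int e^{i\lambda x}\sqrt{p^{*n}(\lambda)}\,d\lambda\Big|^2 .\label{opt}
\end{equation}

A {\it protocol} is a finite succession of instruments with finitely many outcomes, each chosen according to the previous outcomes. At the end a real number is reported. In an {\it adaptive} protocol the copies are measured one after another, each once. In a {\it two-laboratory} protocol one laboratory holds $[\tau n]$ copies and the other holds the rest, where $\tau\in(0,1)$ is fixed. Each instrument may then act on all the copies and ancillas of one laboratory, and the number of steps is unrestricted.

To allow continuous outcomes and infinitely many rounds we close both classes, cf.\ \cite{clmow}. Thus an estimate belongs to a class if, on every finite set of states, its outcome distributions are weak limits of those of protocols of that class. Denote the infima of the risk by $R_n^{\rm ad}$ and $R_n^{\rm locc}$. Then
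\[
R_n\le R_n^{\rm locc}\le R_n^{\rm ad}.
\]
The two-laboratory class contains all LOCC measurements of $n$ parties holding one copy each. Both classes are convex and invariant under shifts of the state and of the outcome.

Requiring covariance costs at most one copy. Indeed, measure an extra copy covariantly, with outcome $y$. Shift the other copies by $-y$, apply a given estimate, and add $y$ to the result. The new estimate is covariant, has no larger risk, and is adaptive if the given one was.

We use the following assumptions.

(A) {\it For the sum $\Lambda_n$ of $n$ independent variables with density $p$, there are $a_n$ and $b_n>0$ such that $(\Lambda_n-a_n)/b_n$ has a nondegenerate limit law.}

(B) {\it For $n=1$ the density (\ref{opt}) has a finite absolute moment of some positive order.}

Assumption (B) is needed only for upper bounds. The limit law in (A) is stable \cite{il}. Let $g$ be its density and $k$ its characteristic function. We choose $a_n,b_n$ so that
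\[
{\rm Re}\log k(s)=-|s|^\alpha ,
\]
while ${\rm Im}\log k(s)$ is a multiple of $|s|^\alpha{\rm sgn}\,s$ for $\alpha\ne1$, a multiple of $s\log|s|$ for $\alpha=1$, and zero for $\alpha=2$. We write $k^t=e^{t\log k}$. The sequence $b_n$ varies regularly with index $1/\alpha$. The density $g$ is smooth, and $\{g>0\}$ is the line or a half-line. Put
\[
\D=\int\Big(\frac d{d\lambda}\sqrt{g(\lambda)}\Big)^2d\lambda .
\]

\section{The Limit Model}

Introduce the local parameter $u=b_n\theta$ and the vectors
\[
\psi_{n,u}=e^{-iu(A-a_n/n)/b_n}\psi,\qquad\Psi_u=\psi_{n,u}^{\otimes n}.
\]
Assumption (A) says that, locally uniformly,
\begin{equation}
n\log\la\psi_{n,u}|\psi_{n,v}\ra\to\log k(u-v).\label{gram}
\end{equation}
In particular the maps $u\mapsto\Psi_u$ are equicontinuous. Define
\[
\phi(x)=\frac1{\sqrt{2\pi}}\int e^{i\lambda x}\sqrt{g(\lambda)}\,d\lambda,\qquad q=|\phi|^2,\qquad
\Phi_{uv}(x)=\overline{\phi(x-u)}\,\phi(x-v),
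\]
the Fourier transform being taken in $L^2$. Then $q$ is an even probability density with variance $\D$. Since $\phi(-x)=\overline{\phi(x)}$, the function $\Phi_{uv}$ is symmetric about $(u+v)/2$. Hence
\begin{equation}
\int\Phi_{uv}(x)dx=k(u-v),\qquad\int x\,\Phi_{uv}(x)dx=\frac{u+v}2\,k(u-v).\label{mom}
\end{equation}
For $\alpha=2$ we have $\D=1/8$. The facts needed in the other cases are proved in the Appendix.

\medskip{\bf Lemma 1.} {\it Let $\alpha<2$. Then $\D<\infty$ and $x^2q(x)$ is bounded. The density $q$ belongs to $L^r$ for some $r>1$, and for all finite $r\ge1$ if $\alpha\ge1$. Put $\nu_\varepsilon^2=2-2\,{\rm Re}\,k(\varepsilon)\sim2\varepsilon^\alpha$. As $\varepsilon\downarrow0$, the probability densities
\[
q_\varepsilon(x)=\nu_\varepsilon^{-2}|\phi(x-\varepsilon)-\phi(x)|^2
\]
converge weakly to the unit mass at zero.}\medskip

The last assertion fails for $\alpha=2$, and both impossibility theorems rest on it.

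In this section and in Secs.~5, 6, outcomes are expressed in the local scale. A sequence of estimates $M_n$, possibly indexed by a subsequence of the integers, will be called {\it exact} if
\[
\la\Psi_u|M_n(dx)|\Psi_v\ra\to\Phi_{uv}(x)dx\quad\mbox{weakly, for all }u,v .
\]

{\bf Lemma 2.} {\it Under (A), $\liminf b_n^2R_n\ge\D$. If $\liminf b_n^2R_n^{\rm ad}=\D$, there is an exact sequence of adaptive protocols. The same holds for $R_n^{\rm locc}$ and two-laboratory protocols.}\medskip

{\it Proof.} Take estimates of the class in question whose rescaled risks tend, along a subsequence, to $\D'\le\D$. Let $K_n(u,v;B)=\la\Psi_u|M_n(B)|\Psi_v\ra$. As in the Hunt--Stein argument, replace this kernel by
\[
\frac1{2n}\int_{-n}^nK_n(u+t,v+t;B+t)\,dt .
\]
This amounts to a random shift, which preserves the class and does not increase the risk. The measures $K_n(u,v;\cdot)$ are tight. They are also equicontinuous in $u,v$, because
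\begin{equation}
\|K_n(u,v;\cdot)-K_n(u',v';\cdot)\|_{\rm var}\le\|\Psi_u-\Psi_{u'}\|+\|\Psi_v-\Psi_{v'}\|.\label{equi}
\end{equation}
So a subsequence converges for all $u,v$ to a positive semidefinite kernel of measures with total mass $k(u-v)$. The limit is invariant under simultaneous shifts of $u,v,B$. It therefore defines a covariant observable $M$ on the closed span of the functions $e^{-iu\lambda}\sqrt{g(\lambda)}$, which is $L^2(\{g>0\})$. The mean square error of $M$ is at most $\D'$.

By the structure theorem for covariant observables \cite{hol2}, there is a measurable family of unit vectors $e(\lambda)$ in some Hilbert space such that $M(dx)$ has the kernel
\[
e^{ix(\lambda'-\lambda)}\la e(\lambda)|e(\lambda')\ra\,\frac{dx}{2\pi}.
\]
By Plancherel's theorem $\sqrt g\,e$ has a square integrable derivative, and
\[
\D'\ge\int\|(\sqrt g\,e)'\|^2d\lambda=\D+\int g\,\|e'\|^2d\lambda .
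\]
Hence $\D'=\D$, and $e$ is constant on the interval $\{g>0\}$. This is exactness. Finally, approximate the $n$-th estimate sufficiently well by a protocol on the span of the $\Psi_u$ with $u$ among the first $n$ rationals. By (\ref{equi}) these protocols form an exact sequence. $\Box$\medskip

The matrix $\Phi_{uv}(x)$ has rank at most one. Passing to densities, we obtain the following fact, for $u,v$ in any countable set:
\begin{equation}
0\le K(u,v;dx)\le\Phi_{uv}(x)dx\ \Longrightarrow\ K(u,v;dx)=s(x)\Phi_{uv}(x)dx,\quad0\le s\le1.\label{rank}
\end{equation}
Here the inequalities are those of positive semidefinite kernels. As a consequence, the full record of an exact protocol says no more about the family $\Psi_u$ than the reported number does.

\medskip{\bf Lemma 3.} {\it For an exact sequence of protocols, let $E_\omega$ be the operator corresponding to the complete record $\omega$, and let $K_\omega(u,v)=\la\Psi_u|E_\omega|\Psi_v\ra$. Let $\ell_j(K)={\rm Re}\int K\,d\mu_j$, $j=1,\dots,m$, where the $\mu_j$ are compactly supported complex measures on $\R^2$. Then}
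\[
\limsup_n\sum_\omega\max_j\ell_j(K_\omega)\le\int\max_j\ell_j(\Phi(x))\,dx .
\]

{\it Proof.} The bound (\ref{equi}) holds also for the measurement $\{E_\omega\}$, and $\Phi_{uv}$ is continuous in $L^1$. We may therefore assume that the $\mu_j$ have finite support. Divide the records into $m$ sets according to the maximizing $j$. This splits $K_n(u,v;dx)$ into $m$ positive semidefinite parts. By (\ref{rank}), their limits along any convergent subsequence are $s_j(x)\Phi_{uv}(x)dx$, with $s_j\ge0$ and $\sum s_j=1$. The left side then tends to $\sum_j\int s_j(x)\ell_j(\Phi(x))dx$. $\Box$

\section{Attainable Bounds}

{\bf Theorem 1.} {\it Under (A) and (B), $\lim b_n^2R_n=\D$. If $\alpha=2$, then also $\lim b_n^2R_n^{\rm ad}=\D$.}\medskip

This theorem serves as the benchmark, and its ideas are known. The variance of (\ref{opt}) is a quarter of the Fisher information of $p^{*n}$. Its limit was found in \cite{hol03} for finite variance of $A$ and for the rectangular state, and convergence to non-extremal stable laws in Fisher information is the subject of \cite{bcg}. The second assertion uses the two-stage method of \cite{hm,gm}. We give a proof because the parameter set is unbounded and the variance of $A$ may be infinite even for $\alpha=2$.\medskip

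{\it Proof.} The lower bound is in Lemma 2. Fix $\tau\in(0,1)$. In the Appendix we construct an adaptive estimate $T_n$ from the first $[\tau n]$ copies such that
\begin{equation}
\limsup_n\sup_\theta\E_\theta\,(b_n|T_n-\theta|)^4<\infty.\label{pre}
\end{equation}
Suppose the remaining $m=n-[\tau n]$ copies give an estimate $T_n'$ for which $X_n=b_n(T_n'-\theta)$ converges in law to $X$, uniformly in $\theta$. Report $T_n'$ if $b_n|T_n'-T_n|\le K$, and $T_n$ otherwise. With $Y_n=b_n(T_n-\theta)$, the rescaled squared error is at most
\[
\min\{X_n^2,(|Y_n|+K)^2\}+Y_n^2\,1\{|X_n-Y_n|>K\}.
\]
By (\ref{pre}), the first term is uniformly integrable and the second has small mean for large $K$. So the limiting rescaled risk can be made at most $\E X^2$ plus an arbitrarily small number.

First let $T_n'$ be the optimal covariant estimate. By Prokhorov's local theorem \cite[Ch.~4]{il}, the densities of $(\Lambda_m-a_m)/b_m$ converge to $g$ in $L^1$. Their square roots thus converge in $L^2$. By (\ref{opt}), $b_m(T_n'-\theta)$ has the limiting density $q$, so that $\E X^2=(1-\tau)^{-2/\alpha}\D$.

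Now let $\alpha=2$. Shift the remaining copies by $-T_n$, which puts them in the state $\psi_{n,u}$ with $u=-Y_n$. Let $\chi$ be the normalized component of $\psi_{n,1}$ orthogonal to $\psi$. From (\ref{gram}), $\sqrt n\,\la\chi|\psi_{n,u}\ra\to\sqrt2\,u$ locally uniformly. Measure $|\psi\ra\la\chi|+|\chi\ra\la\psi|$ on each copy. The outcomes are bounded, with mean $(2\sqrt2\,u+o(1))/\sqrt n$ and variance $1+o(1)$. Their average times $\sqrt{n/8}$ estimates $u$ with an asymptotically normal centered error of variance $1/(8(1-\tau))$. This gives an adaptive $T_n'$ with $\E X^2=\D/(1-\tau)$.

In both cases let $\tau\to0$. $\Box$\medskip

If $A$ has finite variance $\sigma^2$, then $b_n^2\sim n\sigma^2/2$ and the risk is asymptotically $1/(4n\sigma^2)$. By the remark in Sec.~2 it is attained by estimates which are both adaptive and covariant. In the regular case, therefore, the requirement of covariance does not make entanglement necessary.

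\section{Adaptive Estimation}

{\bf Theorem 2.} {\it If (A) holds with $\alpha<2$, then $\liminf b_n^2R_n^{\rm ad}>\D$. Thus, under (A) and (B), $R_n^{\rm ad}/R_n\to1$ if and only if the limit law is Gaussian.}\medskip

We stop the protocol after a small fraction $\tau$ of the copies and consider the amplitude $f(u)$ of the outcome. Completeness of the measurement forces the second difference of $f$ to have mean square of order $\tau$. We show that optimality forces it to be $o(\tau)$.\medskip

{\it Proof.} Otherwise Lemma 2 provides an exact sequence of adaptive protocols.

{\it Step 1: the limiting amplitude.} Fix $\tau\in(0,1)$ and write $\Psi_u=\xi_u\otimes\eta_u$, where $\xi_u$ comprises the first $[\tau n]$ copies. After refining the measurement of these copies to rank one, we have
\[
M_n(dx)=\sum_\omega|e_\omega\ra\la e_\omega|\otimes G_\omega(dx),\qquad\sum_\omega|e_\omega\ra\la e_\omega|=I,\quad G_\omega(\R)=I .
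\]
Enumerate the rationals as $u_1,u_2,\dots$ and put
\[
P_n(\omega)=\sum_j2^{-j}|\la e_\omega|\xi_{u_j}\ra|^2,\qquad f_\omega(u)=P_n(\omega)^{-1/2}\la e_\omega|\xi_u\ra,
\]
omitting $\omega$ with $P_n(\omega)=0$. Under the probability $P_n$, the function $f_\omega$ is a random element of the compact space of functions on the rationals with $|f(u_j)|^2\le2^j$. Pass to a subsequence along which its law converges to some $P$ and, for all rational $u,v$, the measures
\[
\sum_\omega P_n(\omega)\overline{f_\omega(u)}f_\omega(v)\,\delta_{f_\omega}(df)\,\la\eta_u|G_\omega(dx)|\eta_v\ra
\]
converge to some $K(u,v;df,dx)$. The two marginals of $K$ are $\Phi_{uv}(x)dx$ and $\overline{f(u)}f(v)k^{1-\tau}(u-v)P(df)$.

Apply (\ref{rank}) to the restriction of $K$ to each Borel set of functions $f$. This gives $K=\Phi_{uv}(x)\mu(df,dx)$, where
\[
\mu(df,dx)=\frac{\sum_j2^{-j}K(u_j,u_j;df,dx)}{\sum_j2^{-j}q(x-u_j)} .
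\]
The denominator is positive and finite almost everywhere. Disintegrate $\mu$ as $P(df)c(dx)$, with $c$ depending on $f$. We have obtained a random function $f$ and a random measure $c\ge0$ such that, for rational $u,v$,
\begin{gather}
\E\,\overline{f(u)}f(v)=k^\tau(u-v),\qquad\E\,c(dx)=dx,\label{compl}\\
\overline{f(u)}f(v)\,k^{1-\tau}(u-v)=\int\Phi_{uv}\,dc\quad\mbox{a.s.}\label{fact}
\end{gather}
Let $\pi(y)=\int q(x-y)c(dx)$. This process is continuous in $L^1(P)$ and equals $|f(y)|^2$ at rational $y$. Hence, for all $y$,
\begin{equation}
\E|\pi(y)-\pi(0)|\le2\,(2-2\,{\rm Re}\,k^\tau(y))^{1/2}.\label{flat}
\end{equation}

{\it Step 2: the measure $c$ is almost superharmonic.} For rational $y$ and $\varepsilon>0$, (\ref{fact}) gives
\begin{align*}
\nu_\varepsilon^2\int q_\varepsilon(x-y)c(dx)&=|f(y)|^2+|f(y+\varepsilon)|^2-2\,{\rm Re}\,\overline{f(y+\varepsilon)}f(y)k^{1-\tau}(\varepsilon)\\
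&\ge\big(1-e^{-2(1-\tau)\varepsilon^\alpha}\big)\pi(y).
\end{align*}
By continuity in $L^1(P)$, the inequality between the extreme terms holds a.s.\ for every real $y$. Integrate it against nonnegative test functions and let $\varepsilon\to0$. Lemma 1 yields
\[
c'(dx):=c(dx)-(1-\tau)\pi(x)dx\ge0,\qquad\E\,c'(dx)=\tau\,dx .
\]
Iterating the relation $c=c'+(1-\tau)q*c$, we find
\begin{equation}
\pi(0)\ge\int\sum_{j\ge1}(1-\tau)^{j-1}q^{*j}\,dc'.\label{green}
\end{equation}
The density $q$ is even, has finite variance, and has bounded convolution powers of high order. By the local limit theorem \cite[Ch.~4]{il}, $\sqrt j\,q^{*j}(x)\to(2\pi\D)^{-1/2}$ locally uniformly. So the series in (\ref{green}) tends to infinity, locally uniformly, as $\tau\to0$.

{\it Step 3: the second difference.} Let $m_{\pm1}=1$, $m_0=-2$, and
\[
U=f(1)-2f(0)+f(-1).
\]
Both $\overline{f(0)}U$ and $|U|^2$ have the form $\sum z_{uv}\overline{f(u)}f(v)$, with $z_{uv}=\delta_{u0}m_v$ and $z_{uv}=m_um_v$ respectively. In both cases $\sum z_{uv}=\sum(u+v)z_{uv}=0$. By (\ref{mom}), the function
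\[
\gamma=\sum z_{uv}\Phi_{uv}/k(u-v)
\]
has zero integral and zero first moment. Also $\int(1+x^2)|\gamma|dx<\infty$.

We claim that $\gamma=H-q*H$ for some $H\in L^1$. The functions
\[
\gamma_2(x)=\int_{-\infty}^x(x-y)\gamma(y)dy,\qquad q_2(x)=\int_{|x|}^\infty(y-|x|)q(y)dy
\]
are integrable. Their Fourier transforms are $-\hat\gamma(t)/t^2$ and $(1-\hat q(t))/t^2$, so
\[
\frac{\hat\gamma}{1-\hat q}=\frac{\hat\gamma-\hat\gamma_2}{1-\hat q+\hat q_2}.
\]
The last denominator is positive everywhere, including $t=0$, and tends to 1 at infinity. Wiener's lemma proves the claim. Note that $H$ does not depend on $\tau$.

From (\ref{fact}) we now get
\[
\sum z_{uv}\overline{f(u)}f(v)k^{-\tau}(u-v)=\int\gamma\,dc=\int H\,dc'-\tau\int H(y)\pi(y)dy .
\]
Here $k^{-\tau}(u-v)=1+O(\tau)$. Let $\bar H$ be the sum of $|H|$ over the two choices of $z$. By (\ref{flat}) and dominated convergence,
\begin{equation}
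|f(0)||U|+|U|^2\le\int\bar H\,dc'+C\tau\pi(0)+\tau r,\label{main}
\end{equation}
where $r\ge0$ and $\E r\to0$ as $\tau\to0$.

Given $\beta>0$, write $\bar H=H_1+H_2$ with $H_1,H_2\ge0$, where $H_1$ is bounded with compact support and $\int H_2dx\le\beta$. The right side of (\ref{main}) equals $X+Y$, where
\[
X=\int H_1dc'+C\tau\pi(0),\qquad Y=\int H_2dc'+\tau r .
\]
We have $\E X=O(\tau)$ and $\E Y\le(\beta+o(1))\tau$. By (\ref{green}), $X\le\kappa_\tau|f(0)|^2$ with a nonrandom $\kappa_\tau\to0$. If $X\le Y$, then $|U|^2\le2Y$. If $X>Y$, then $f(0)\ne0$ and $|U|^2\le4X^2/|f(0)|^2\le4\kappa_\tau X$. Thus $\E|U|^2\le(2\beta+o(1))\tau$. On the other hand, (\ref{compl}) gives
\[
\E|U|^2=6-8\,{\rm Re}\,k^\tau(1)+2\,{\rm Re}\,k^\tau(2)=(8-2^{\alpha+1})\tau+O(\tau^2).
\]
Since $\alpha<2$, this is a contradiction for small $\beta$. $\Box$\medskip

The proof uses only that a first portion of the copies is measured before the rest. It therefore applies also to adaptive protocols which measure jointly successive blocks of prescribed sizes $o(n)$.

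\section{Two Laboratories}

{\bf Theorem 3.} {\it If (A) holds with $1\le\alpha<2$, then $\liminf b_n^2R_n^{\rm locc}>\D$ for every $\tau\in(0,1)$.}\medskip

Now a laboratory may return to its copies, so intermediate outcomes need not have rank one, and a different argument is required. By Lemma 1, an optimal measurement applied to $\Psi_{x+\varepsilon}-\Psi_x$ reports a number very close to $x$. This vector is nearly the sum of a disturbance in the first laboratory and a disturbance in the second. We show first that the final record must tell these two apart. We then exhibit a measure of their overlap which is almost a submartingale, and so cannot be brought to zero. Dividing a protocol into weak steps and stopping it is a device of \cite{ben}; see also \cite{kkb}.\medskip

{\it Proof.} Suppose, by Lemma 2, that there is an exact sequence of two-laboratory protocols.

{\it Step 1: notation.} We may assume that every step announces one bit. Replace each announcement by many independent repetitions, each truthful with probability $2/3$, and let both laboratories continue according to the majority. The change in the outcome distribution is arbitrarily small, uniformly in the input state, so exactness is preserved. Add coin tosses to give all records the same length $N$.

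To each node of the resulting binary tree corresponds a product operator $E=F\otimes G$. In a step of the first laboratory, $G$ is unchanged and $F$ splits into two summands, each between $F/3$ and $2F/3$. The same holds with the roles exchanged. We write $E[\cdot]$, $F[\cdot]$, $G[\cdot]$ for the quadratic forms. Sums over $\omega$ run over the leaves, and dependence on the node is suppressed.

Let $\delta$ be small, and put
\[
h=\delta^2,\qquad L=\delta^{-1/8},\qquad x_j=jh,\qquad I_j=[x_j-h/2,x_j+h/2),
\]
\[
J=\{j:|x_j|\le\delta^{-1/2}\},\qquad J_0=\{j:|x_j|\le L\}.
\]
We write $X\preceq Y$ if $X\le C_\beta\delta^{-\beta}Y$ for every $\beta>0$. Constants do not depend on $\delta,\varepsilon,n$. The symbol $o(1)$ refers to $n\to\infty$ followed by $\varepsilon\to0$, with $\delta$ fixed. For each $\delta$ we choose $\varepsilon$ and $n$ so that all such terms are absorbed in the bounds below.

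Let $Q(x)$ be the average of $q$ over $[x-\delta,x+\delta]$, and $Q_{ij}=Q(x_i-x_j)=Q_{ji}$. Lemma 1 and H\"older's inequality give
\begin{equation}
Q\preceq1,\qquad x^2Q(x)\le C,\qquad|Q(x)-Q(x')|\preceq\delta\ \mbox{ for }|x-x'|\le h.\label{Q}
\end{equation}
Write $\Psi_u=\xi_u\otimes\eta_u$ according to the laboratories. Since $\alpha\ge1$,
\begin{equation}
\|\xi_y-\xi_{y'}\|^2+\|\eta_y-\eta_{y'}\|^2\le C\delta\quad\mbox{for }|y-y'|\le2\delta.\label{hold}
\end{equation}
Put
\[
\xi_x'=(\xi_{x+\varepsilon}-\xi_x)/\nu_\varepsilon,\qquad\eta_x'=(\eta_{x+\varepsilon}-\eta_x)/\nu_\varepsilon .
\]
Their squared norms are $\tau+o(1)$ and $1-\tau+o(1)$. Define
\[
F_j=\frac1{2\delta}\int_{x_j-\delta}^{x_j+\delta}F[\xi_y]dy,\qquad F_j'=\int_{I_j}F[\xi_x']dx,
\]
and define $G_j,G_j'$ likewise. Finally let
\[
\pi_j=F_jG_j,\qquad r_j=F_j'G_j,\qquad s_j=F_jG_j',\qquad c_j=r_j+s_j,
\]
\[
e_i=\pi_i-\sum_{j\in J}Q_{ij}c_j\quad(i\in J_0).
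\]
In Steps 2 and 3 we deduce from exactness that
\begin{gather}
\sum_\omega\min\Big\{\sum_{i\in J_0}r_i,\sum_{i\in J_0}s_i\Big\}\preceq L\delta^{1/2},\label{sep}\\
\sum_\omega\max_{i\in J_0}|e_i|\preceq L\delta^{1/2}.\label{harm}
\end{gather}
In Steps 4 and 5 we show that no protocol satisfies both.

{\it Step 2: proof of (\ref{sep}).} Let
\[
\Xi_x=(\Psi_{x+\varepsilon}-\Psi_x)/\nu_\varepsilon=\xi_x'\otimes\eta_x+\xi_x\otimes\eta_x'+\nu_\varepsilon\,\xi_x'\otimes\eta_x' .
\]
Its norm is $1+o(1)$, and the last term has norm $o(1)$. Let $\Omega_j$ be the set of leaves whose reported number is within $h$ of $x_j$. Exactness and Lemma 1 give, uniformly in $j\in J$ and $x\in I_j$,
\begin{equation}
\sum_{\Omega_j}E[\Psi_x]\preceq h,\qquad\sum_{\Omega_j}E[\Xi_x]=1+o(1).\label{near}
\end{equation}
Compare $E[\Xi_x]$ with $m_x=E[\xi_x'\otimes\eta_x]+E[\xi_x\otimes\eta_x']$. Up to terms whose absolute values sum to $o(1)$, the difference is the cross term. Because $E$ is a product, the cross term is bounded by
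\[
2\big(F[\xi_x']F[\xi_x]G[\eta_x]G[\eta_x']\big)^{1/2}=2\big(E[\xi_x'\otimes\eta_x']\,E[\Psi_x]\big)^{1/2}.
\]
By (\ref{near}) and the Cauchy--Schwarz inequality, its sum over $\Omega_j$ is $\preceq\delta$. Since $\sum_\omega m_x=1+o(1)$, it follows that $m_x$ has mass $\preceq\delta$ outside $\Omega_j$, and that $\sum_\omega|E[\Xi_x]-m_x|\preceq\delta$.

Integrate over $x\in I_j$ and replace the undisturbed factors by their averages, using (\ref{hold}). With $c_j^0=\int_{I_j}E[\Xi_x]dx$ we obtain
\begin{equation}
\sum_\omega|c_j-c_j^0|\preceq h\delta^{1/2},\qquad\sum_{\omega\notin\Omega_j}c_j\preceq h\delta^{1/2}.\label{cc}
\end{equation}
The set $J_0$ has $O(L/h)$ elements. So the terms with $\omega\notin\Omega_i$ contribute $\preceq L\delta^{1/2}$ to (\ref{sep}). The remaining terms contribute at most
\[
\sum_{i,j\in J_0,\ |i-j|\le2}\ \sum_{\Omega_i}(r_is_j)^{1/2},\qquad r_is_j=(F_i'G_j')(F_jG_i).
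\]
Here $\sum_\omega F_i'G_j'\le h^2$. Further, $F_jG_i$ is an average of values of $E[\cdot]$ on vectors within $C\delta^{1/2}$ of $\Psi_{x_i}$. Hence $\sum_{\Omega_i}F_jG_i\preceq\delta$ by (\ref{near}). Each pair $i,j$ thus contributes $\preceq h\delta^{1/2}$, which proves (\ref{sep}).

{\it Step 3: proof of (\ref{harm}).} All maxima in this step are over $i\in J_0$. Let $\pi_i^0$ be the average of $E[\Psi_y]$ over $|y-x_i|\le\delta$. Both $\pi_i^0$ and $c_j^0$ are functionals of the kind allowed in Lemma 3. On $\Phi(x)$ the first equals $Q(x-x_i)$, and the second tends in $L^1$ to the indicator of $I_j$ as $\varepsilon\to0$. Therefore, by (\ref{Q}),
\begin{equation}
\sum_\omega\max_i\pi_i^0\le\int\max_iQ(x-x_i)dx+o(1)\preceq L,\label{maxpi}
\end{equation}
and
\[
\sum_\omega\max_i\Big|\pi_i^0-\sum_{j\in J}Q_{ij}c_j^0\Big|\le\int\max_i\Big|Q(x-x_i)-\sum_{j\in J}Q_{ij}1_{I_j}(x)\Big|dx+o(1)\preceq\delta^{1/2}.
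\]
Indeed, the last integrand is $\preceq\delta$ on the union of the $I_j$, and at most $C/x^2$ outside it. Also $h\sum_j\max_iQ_{ij}\preceq L$. By (\ref{cc}), replacing $c_j^0$ with $c_j$ therefore costs $\preceq L\delta^{1/2}$.

It remains to replace $\pi_i^0$ with $\pi_i$. Let $X,X',Y,Y'$ be the square roots of $F[\xi_y]$, $F[\xi_{y'}]$, $G[\eta_y]$, $G[\eta_{y'}]$. Then $\pi_i^0-\pi_i$ is half the average of $(X^2-X'^2)(Y^2-Y'^2)$ over $y,y'$ within $\delta$ of $x_i$. With $t=|X-X'||Y-Y'|$ we have
\[
|X^2-X'^2||Y^2-Y'^2|\le t\,(2XY+2X'Y'+t),\qquad t^2\le E[(\xi_y-\xi_{y'})\otimes(\eta_y-\eta_{y'})].
\]
Hence $|\pi_i^0-\pi_i|\le2(\Gamma\pi_i^0)^{1/2}+\Gamma$, where
\[
\Gamma=\frac1{4\delta^2}\iint_{|y|\le L+\delta,\ |y-y'|\le2\delta}E[(\xi_y-\xi_{y'})\otimes(\eta_y-\eta_{y'})]\,dy\,dy'
\]
does not depend on $i$. By (\ref{hold}), $\sum_\omega\Gamma\le CL\delta$. Together with (\ref{maxpi}) this gives $\sum_\omega\max_i|\pi_i^0-\pi_i|\preceq L\delta^{1/2}$, and (\ref{harm}) follows.

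{\it Step 4: the overlap.} Extend every function on the leaves to all nodes by summing over descendants. For $\pi_j,r_j,s_j$ this agrees with their definition through the operators of the node. Put
\[
W_j=(1+|x_j|/L)^{-2},\qquad w_j=(1-|x_j|/L)_+,\qquad Z=\sum_{j\in J}W_jc_j .
\]
The value $\zeta$ of $Z$ at the root is of exact order $L$. Choose a leaf with probability $Z/\zeta$. Along the path to this leaf, the ratio of any additive function to $Z$ is a martingale. {\it From now on $\pi_j,r_j,s_j,c_j,e_i$ denote these ratios.} Thus
\[
\sum_{j\in J}W_jc_j=1,\qquad\sum_{i\in J_0}c_i\le4 .
\]
Let $\bar e$ be the martingale obtained in the same way from the leaf function $\max_i|e_i|$. It dominates every $|e_i|$, and grows by a factor of at most 3 in one step. By (\ref{harm}), $\E\bar e\preceq\delta^{1/2}$. Let $T$ be the first time at which $\bar e>L^{-2}=\delta^{1/4}$, with $T=N$ if there is none. For small $\delta$,
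\begin{equation}
{\sf P}(T<N)\preceq\delta^{1/4},\qquad|e_i|\le3L^{-2}\ \mbox{ up to and including time }T.\label{stop}
\end{equation}
Define the overlap
\[
B=\sum_{i,j\in J}w_iw_jQ_{ij}\,s_ir_j .
\]
By (\ref{Q}), $0\le B\preceq\min\{\sum_{J_0}r_i,\sum_{J_0}s_i\}\le4$. So (\ref{sep}) and (\ref{stop}) imply
\begin{equation}
\E B_T\preceq\delta^{1/4}.\label{end}
\end{equation}
At the root, $B_0=(\tau(1-\tau)+o(1))\,\zeta^{-2}h^2\sum w_iw_jQ_{ij}$. The Riemann sums of $Q$ over a fixed interval tend to the integral of $q$ as $\delta\to0$. Hence
\begin{equation}
B_0\ge C^{-1}L^{-1}=C^{-1}\delta^{1/8}.\label{start}
\end{equation}

{\it Step 5: the overlap cannot decrease much.} Write the increments in one step as $\Delta r_j=\rho_jr_j$ and $\Delta s_j=\sigma_js_j$. Then $\rho_j,\sigma_j\in[-\frac12,1]$. With $\E_t$ denoting conditional expectation at time $t$,
\[
\E_t\Delta B=\E_t\Theta,\qquad\Theta=\sum_{i,j}w_iw_jQ_{ij}\,s_ir_j\sigma_i\rho_j .
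\]
Consider a step of the first laboratory. It does not change $s_i/\pi_i=G_i'/G_i$, so $\Delta\pi_i=\sigma_i\pi_i$. For $i\in J_0$ substitute $\pi_i=\sum_jQ_{ij}(r_j+s_j)+e_i$ to get
\[
\sum_jQ_{ij}r_j\rho_j=\sigma_i\sum_jQ_{ij}r_j+\sum_jQ_{ij}s_j(\sigma_i-\sigma_j)+\sigma_ie_i-\Delta e_i .
\]
Multiply by $w_i^2s_i\sigma_i$ and sum over $i$. Use $w_iw_j=w_i^2+w_i(w_j-w_i)$, and symmetrize the middle term as in the IMS localization formula \cite{cfks}. This gives the identity
\begin{align*}
\Theta={}&\sum_{i,j}Q_{ij}s_ir_j\big[w_i^2\sigma_i^2+w_i\sigma_i(w_j-w_i)\rho_j\big]\\
&+\frac12\sum_{i,j}Q_{ij}s_is_j\big[(w_i\sigma_i-w_j\sigma_j)^2-(w_i-w_j)^2\sigma_i\sigma_j\big]\\
&+\sum_{i\in J_0}w_i^2s_i\sigma_i(\sigma_ie_i-\Delta e_i).
\end{align*}
The first bracket is at least $-(w_i-w_j)^2\rho_j^2/4$. The second is at least $-(w_i-w_j)^2(\sigma_i^2+\sigma_j^2)/2$. Moreover,
\[
Q_{ij}(w_i-w_j)^2\le CL^{-2}W_iW_j .
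\]
To check this we may assume $i\in J_0$, so that $W_i\ge1/4$. Then combine $x^2Q(x)\le C$ with $|w_i-w_j|\le|x_i-x_j|/L$ if $|x_j|\le2L$, and with $|w_i-w_j|\le1$ otherwise.

In the last sum use (\ref{stop}) and $|\sigma_i\Delta e_i|\le L^{-2}\sigma_i^2+L^2(\Delta e_i)^2$. We conclude that, before time $T$,
\begin{equation}
\Theta\ge-CL^{-2}\sum_{j\in J}W_j(r_j\rho_j^2+s_j\sigma_j^2)-L^2\sum_{i\in J_0}c_i(\Delta e_i)^2.\label{drift}
\end{equation}
By symmetry the same bound holds for steps of the second laboratory.

We now sum the two error terms over time, with bounds independent of $N$. The numbers $W_jr_j$, $W_js_j$ form a martingale of probability vectors on $2|J|$ points. For $-\frac12\le\rho\le1$ one has $(1+\rho)\log(1+\rho)-\rho\ge\rho^2/4$. So the conditional mean of the first sum in (\ref{drift}) is at most four times the expected decrease in the entropy of this vector. Consequently
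\begin{equation}
\E\sum_t\sum_jW_j(r_j\rho_j^2+s_j\sigma_j^2)\le4\log(2|J|)\preceq1.\label{ent}
\end{equation}
For the second sum put $v_{i,t}=1\{t<T\}\,\E_t(\Delta e_i)^2$ and $V_i=\sum_tv_{i,t}$. By (\ref{stop}) and the orthogonality of martingale increments,
\[
\E_t\sum_{t'\ge t}v_{i,t'}\le K:=9L^{-4}.
\]
Expanding $V_i^m$ over ordered times and conditioning successively gives the energy inequality $\E V_i^m\le m!\,K^m$ (cf.\ \cite{gar}). Hence $\E e^{V_i/2K}\le2$, and $\E\max_iV_i\le2K\log(2|J|)$. Since the $c_i$ are martingales,
\begin{equation}
\E\sum_{t<T}\sum_{i\in J_0}c_i(\Delta e_i)^2=\E\sum_{i\in J_0}c_i(N)V_i\le4\,\E\max_iV_i\preceq L^{-4}.\label{qv}
\end{equation}
From (\ref{drift})--(\ref{qv}) we obtain $B_0-\E B_T\preceq L^{-2}=\delta^{1/4}$. With (\ref{end}) and (\ref{start}) this gives $\delta^{1/8}\preceq\delta^{1/4}$, which is false for small $\delta$. $\Box$\medskip

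The proofs of Lemmas 2, 3 and Theorems 2, 3 use the state only through (\ref{gram}), and remain valid if $\psi$ depends on $n$. By a diagonal argument, the gaps are therefore bounded below by positive constants depending only on $g$ and, in Theorem 3, on $\tau$.

\section{The Rectangular State}

Let $A$ be the momentum, and let the wave function be constant on $[-a,a]$ and zero elsewhere, as in \cite[Sec.~6]{hol03}. The characteristic function of $p$ is $(1-|s|/2a)_+$. So (A) holds with $b_n=n/2a$ and the Cauchy density $g$, for which $\D=1/8$. Assumption (B) holds because $\sqrt p$ has a square integrable derivative. We have
\[
\frac{a^2}2=\lim n^2R_n<\liminf n^2R_n^{\rm locc}\le\limsup n^2R_n^{\rm ad}\le a^2 .
\]
The value $a^2/2$ is Holevo's, and the strict inequality is Theorem 3. For comparison, repeated position measurements give $2a^2$.

The last inequality is obtained by nulling the signal, as in the Kennedy receiver \cite{hel}. Take $T_n$ from (\ref{pre}) and put $\theta_0=T_n-n^{-1}\log n$. With probability tending to one, $n(\theta-\theta_0)$ lies between $\frac12\log n$ and $2\log n$. On each of the remaining $m$ copies measure the projection $S_{\theta_0}$ and, if the answer is negative, the position. The outcome falls in $[\theta_0-a,\theta-a]$ or $[\theta_0+a,\theta+a]$ with density $(1+o(1))/2a$. It falls elsewhere with probability $o(1/n)$.

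Add to $\theta_0$ the largest observed distance from the left end of the corresponding interval. The result falls short of $\theta$ by an asymptotically exponential variable with mean $a/m$. Adding $a/m$ and truncating as in the proof of Theorem 1, we get the constant $a^2/(1-\tau)^2$. It remains to let $\tau\to0$.

\section{Appendix}

{\it Proof of Lemma 1.} Let $0<\alpha'<\alpha$. All derivatives of $k$ decrease rapidly at infinity, and near zero $|(k-1)^{(m)}(s)|\le C_m|s|^{\alpha'-m}$. Subtract from $k$ a smooth cutoff equal to 1 near zero, and use a dyadic partition of unity in the inversion integral for $g^{(j)}$. The piece $|s|\asymp2^{-i}$ contributes at most $C_m2^{-i(1+\alpha'+j)}(1+2^{-i}|\lambda|)^{-m}$ for every $m$. Summation gives the familiar bounds
\[
|g^{(j)}(\lambda)|\le C(1+|\lambda|)^{-1-\alpha'-j},\qquad j=0,1,2 .
\]
Take $M=C'(1+|\lambda|)^{-3-\alpha'}$ with $C'$ large. Then
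\[
0\le g(\lambda+t)\le g(\lambda)+tg'(\lambda)+Mt^2/2\quad\mbox{for }|t|\le(1+|\lambda|)/2,
\]
and $t=\pm(2g(\lambda)/M)^{1/2}$ is in this range. Hence $g'^2\le2Mg$. So $\sqrt g$ is Lipschitz, and $(1+|\lambda|)(\sqrt g)'\in L^2$.

Thus $\phi_1(x)=x\phi(x)$ and its derivative are square integrable. This proves that $\D<\infty$ and that $x^2q$ is bounded. Also
\[
x\big(\phi(x-\varepsilon)-\phi(x)\big)=\phi_1(x-\varepsilon)-\phi_1(x)+\varepsilon\phi(x-\varepsilon)
\]
has $L^2$ norm $O(\varepsilon)$. The second moment of $q_\varepsilon$ is therefore $O(\varepsilon^{2-\alpha})$. Finally, $\sqrt g\in L^s$ for all $s>2/(1+\alpha)$, and the Hausdorff--Young inequality gives the stated integrability of $q$. $\Box$\medskip

{\it Proof of (\ref{pre}).} Let $d(s)=1-|\la\psi|e^{-isA}\psi\ra|^2$. By (\ref{gram}), $n\,d(s/b_n)\to2|s|^\alpha$ locally uniformly. Since $b_{n+1}/b_n\to1$, it follows that $d(s\ell)/d(\ell)\to s^\alpha$ as $\ell\to0$, uniformly in $s\in[0,1]$. Choose $\ell_*$ so that, for $0<\ell\le\ell_*$,
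\[
\sup_{[0,\ell/3]}d\le0.4^\alpha d(\ell),\qquad\inf_{[2\ell/3,\ell]}d\ge0.6^\alpha d(\ell),\qquad d(2\ell/3)\le0.7^\alpha d(\ell).
\]

Suppose $\theta\in[y,y+\ell]$. Measure the projection $S_y$ on $N$ copies; each answer is negative with probability $d(\theta-y)$. Keep the left two thirds of the interval if fewer than $0.5^\alpha Nd(\ell)$ answers are negative, and the right two thirds otherwise. By Chernoff's bound, $\theta$ is lost with probability at most $e^{-cNd(\ell)}$, where $c>0$ depends only on $\alpha$.

Let $\ell_j=(3/2)^j/b_n$, and let $j_*=O(\log n)$ be the largest $j$ with $\ell_j\le\ell_*$. Apply the test for $j=j_*,\dots,1$ with $N_j=\lceil c_1n\,0.8^{\alpha j}\rceil$ copies, and let $T_n$ be the midpoint of the last interval. For small $c_1$ this uses at most $\tau n/2$ copies. For large $n$ we have $N_jd(\ell_j)\ge c_1(8/7)^{\alpha j}$. If $\theta$ is first lost at step $j$, the final error is at most $\ell_j$. So, when the initial interval contains $\theta$, the fourth moment in (\ref{pre}) is at most
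\[
1+\sum_{j\ge1}(3/2)^{4j}\exp\big(-cc_1(8/7)^{\alpha j}\big)<\infty .
\]

Center the initial interval at the median of an odd number $N\sim\tau n/3$ of optimal one-copy estimates. Their error density is even and has a nonnegative Fourier transform, so it gives positive mass to every neighborhood of zero. Its upper tail $\beta(t)$ is thus less than $1/2$ for all $t>0$, and decays like a power by (B). The median errs by more than $t$ with probability at most $2[4\beta(t)(1-\beta(t))]^{N/2}$. If the initial interval misses $\theta$, the error of the median exceeds $\ell_*/3$, and the final error is at most twice as large. This event contributes an exponentially small amount to $\E_\theta|T_n-\theta|^4$, whereas $b_n$ grows polynomially. $\Box$

\end{document}
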